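# Lower Bounds for Orthogonal Matching Pursuit over Orthogonal Matrices and Sign Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study orthogonal matching pursuit (OMP) for maximizing a smooth, strongly concave function with condition number $\kappa$, when the atoms are the $n\times n$ orthogonal matrices or the sign vectors $\{\pm1\}^n$. For both sets, Zhang's atomic condition number gives the approximation ratio $1-\exp(-t/(\kappa n))$ after $t$ iterations. We show that, once $n$ and $\kappa$ exceed absolute constants, only the constant in the exponent can be improved. We construct an objective on which the ratio stays below $1-\exp(-Ct/(\kappa n))$ until $t$ reaches a constant fraction of the ambient dimension. Its maximizer is a combination of at most four atoms, and no ties occur in these iterations. In this range of $n$ and $\kappa$, the worst-case number of iterations needed for relative error $\varepsilon\le 1/2$ is therefore $\Theta(\min\{\kappa n\log(1/\varepsilon),\,n^2\})$ over orthogonal matrices and $\Theta(n)$ over sign vectors. The worst case is over general smooth, strongly concave objectives, which need not be quadratic.

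## 1 Background and Definitions

Many problems in estimation and compression ask for a good solution assembled from a few simple pieces. A greedy algorithm adds one piece per iteration, so its convergence rate determines how many pieces it returns. It is therefore worth knowing when a rate describes the algorithm and when it only describes the proof.

Let $\mathcal H$ be a Euclidean space. An *atomic set* is a symmetric subset $\mathcal A\subset\mathcal H$ [2]. Following Zhang [1], we consider

$$
(P)\qquad \max\ f\Big(\sum_{i=1}^r c_iv_i\Big)\quad\text{s.t.}\quad c_i\in\mathbb R,\ v_i\in\mathcal A .
$$

**Definition 1.1 (Strong Concavity, Smoothness).** A function $f:\mathcal H\to\mathbb R$ is $\mu$-strongly concave and $L$-smooth if, for all $x,x'$,

$$
-\frac\mu2\|x'-x\|^2\ \ge\ f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ \ge\ -\frac L2\|x'-x\|^2 .
$$

We write $\kappa=L/\mu$.

Our examples satisfy these inequalities on all of $\mathcal H$, so they also satisfy the restricted versions used in [1].

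For the standard basis, greedy guarantees depend on the sparsity $r$ and not on the dimension [3]. Zhang [1] studies general atomic sets through a geometric quantity, the sparse atomic condition number. In his table of examples, two sets gain nothing from sparsity: the sign vectors and the orthogonal matrices. For these the guarantee is $O(\kappa n\log(1/\varepsilon))$ iterations. His least-squares experiments on both sets converge far faster, which he notes as a surprise.

There are three reasons to suspect that the guarantee is loose.

- It is tight at a step only if the gradient has low effective rank, whereas every atom has full rank.
- Its proof uses one line search per step, whereas OMP re-optimizes over all selected atoms.
- If the atoms were the gradients themselves, this re-optimization would improve $\kappa$ to $\sqrt\kappa$ [4].

Our aim is to show that none of these helps in the worst case, provided $n$ and $\kappa$ exceed absolute constants.

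The closest earlier work is as follows. Locatello et al. [5] prove a linear rate for matching pursuit in terms of a directional width, which for normalized atoms is the atomic condition number. They also give a one-step lower bound for the variant without re-optimization, and an example on the standard basis. Guo et al. [6] give upper bounds for least-squares OMP over sign vectors, which they use to binarize neural networks.

On our two sets, the selected atom is the sign or the polar factor of the gradient. OMP is thus the fully corrective form of sign descent and of the spectral descent underlying Muon. Lower bounds for those methods [7, 8, 9] concern updates that do not re-optimize over past directions. Slow trajectories with re-optimization have been built for subspace methods with limited memory [10], and for Frank–Wolfe on a specially designed convex set [11].

We know of no published lower bound matching the guarantee of [1] on either set. A vector example can be placed on the diagonal of a matrix, as in [9], but OMP exhausts the diagonal in $n$ steps. Our matrix example lasts for order $n^2$ steps.

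## 2 Atomic Condition Numbers and Greedy Lower Bounds

We treat the two sets together by identifying a vector with a diagonal matrix.

- In the *full case*, $\mathcal H=\mathbb R^{n\times n}$.
- In the *diagonal case*, $\mathcal H$ consists of the diagonal matrices, and every matrix that we construct is diagonal.

In both cases the atoms are the orthogonal matrices in $\mathcal H$. We use the trace inner product, its norm $\|\cdot\|$, and the nuclear norm $\|\cdot\|_*$. Matrices with zero inner product are called *perpendicular*.

**Definition 2.1 (Alignment).** A matrix $y$ is *aligned* with an orthogonal matrix $a$ if $a^\top y$ is symmetric positive semidefinite. It is *strictly aligned* with $a$ if $a^\top y$ is symmetric positive definite.

Every atom $a'$ satisfies $|\langle y,a'\rangle|\le\|y\|_*$. If $y$ is aligned with $a$, then $\langle y,a\rangle=\|y\|_*$. If the alignment is strict, only $a'=\pm a$ attain the bound.

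### 2.1 The Greedy Guarantee

For $U\subset\mathcal A$ put $g(U)=\max_{x\in\operatorname{span}U}f(x)-f(0)$, and let $U^*$ maximize $g$ over sets of at most $r$ atoms. We study the greedy algorithm of [1] with the exact linear oracle `OMPSel`, run for any number of iterations.

> **Algorithm 1 (OMP).** Start from $U_0=\emptyset$ and $x_0=0$. For $t=1,2,\dots$:
> 1. Choose $a_t\in\mathcal A$ maximizing $|\langle\nabla f(x_{t-1}),a_t\rangle|$, and set $U_t=U_{t-1}\cup\{a_t\}$.
> 2. Let $x_t$ maximize $f$ on $\operatorname{span}U_t$.

The atomic condition number is $\theta=\min_{y\neq0}\max_{a\in\mathcal A}|\langle y,a\rangle|/(\|y\|\|a\|)$. For both sets it equals $n^{-1/2}$. A line search along $a_{t+1}$ gives

$$
f(x_{t+1})-f(x_t)\ \ge\ \frac{\theta^2\|\nabla f(x_t)\|^2}{2L}\ \ge\ \frac{\max f-f(x_t)}{\kappa n}.
$$

This yields the guarantee of [1]:

$$
g(U_t)\ \ge\ \Big(1-\exp\Big(-\frac t{\kappa n}\Big)\Big)\,g(U^*). \tag{2.1}
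$$

### 2.2 Matching the Guarantee

**Theorem 2.2.** There are absolute constants $c,C,\kappa_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\kappa\ge\kappa_0$. Let $\mathcal A$ be the $n\times n$ orthogonal matrices with $r\ge4$, or $\{\pm1\}^n$ with $r\ge2$. Then there is a $\mu$-strongly concave, $L$-smooth function $f$ with $L/\mu=\kappa$ such that:

1. the global maximizer of $f$ is feasible for $(P)$;
2. in each iteration $t\le c\dim\mathcal H$, the atom selected by OMP is unique up to sign;
3. for every $t\le c\dim\mathcal H$,

$$
g(U_t)\ \le\ \Big(1-\exp\Big(-\frac{Ct}{\kappa n}\Big)\Big)\,g(U^*).
$$

While the gradient is nonzero, each selected atom lies outside the span of the earlier ones. Hence OMP reaches the maximizer within $\dim\mathcal H$ iterations, and the range of $t$ in the theorem is optimal up to the constant. Combining this observation with (2.1) and the theorem gives the following.

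**Corollary 2.3 (Worst-Case Iteration Count).** Let $n,\kappa,r$ be as in Theorem 2.2, and let $0<\varepsilon\le1/2$. The worst-case number of OMP iterations needed to reach $g(U_t)\ge(1-\varepsilon)g(U^*)$ is as follows.

| Atomic set | $\theta$ | Worst-case iterations |
|---|---|---|
| $n\times n$ orthogonal matrices | $n^{-1/2}$ | $\Theta(\min\{\kappa n\log(1/\varepsilon),\ n^2\})$ |
| Sign vectors $\{\pm1\}^n$ | $n^{-1/2}$ | $\Theta(n)$ |

### 2.3 From a Trajectory to an Objective

We will design the run first and obtain $f$ afterwards, using the interpolation theorem of Taylor, Hendrickx and Glineur [12]. The index $\infty$ stands for the maximizer.

**Lemma 2.4.** Let $a_1,\dots,a_{T+1}$ be atoms, let $V_t=\operatorname{span}(a_1,\dots,a_t)$, and let $0<\mu\le L/2$. Let $x_t,y_t\in\mathcal H$ and $f_t\in\mathbb R$ be given for $t\in\mathcal I=\{0,\dots,T\}\cup\{\infty\}$, with $f_0=0$ and $y_\infty=0$. Suppose that:

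- for $t\le T$, we have $x_t\in V_t$ and $y_t\perp V_t$, and $y_t$ is strictly aligned with $a_{t+1}$;
- for all $s<t$ in $\mathcal I$,

$$
\frac1L\|y_t-y_s\|^2+\mu\|x_t-x_s\|^2\ \le\ f_t-f_s\ \le\ \frac12\langle y_s,x_t\rangle. \tag{2.2}
$$

Then some $\mu$-strongly concave, $L$-smooth $f$ has maximizer $x_\infty$ and maximum $f_\infty$. On this $f$, OMP must select $\pm a_1,\dots,\pm a_{T+1}$, and $g(U_t)=f_t$ for $t\le T$.

*Proof:* Put $D_{ij}=f_j+\langle y_j,x_i-x_j\rangle-f_i$. By [12, Theorem 4] applied to $-f$, a $\mu$-strongly concave, $L$-smooth function with $f(x_i)=f_i$ and $\nabla f(x_i)=y_i$ exists if and only if, for all $i,j$,

$$
D_{ij}\ge\frac{1}{2(1-\mu/L)}\Big(\frac1L\|y_i-y_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L(D_{ij}+D_{ji})\Big).
$$

For $s<t$ we have $D_{st}=f_t-f_s\ge0$ and $D_{ts}=\langle y_s,x_t\rangle-(f_t-f_s)\ge f_t-f_s$. By (2.2), the right side above is at most $f_t-f_s$. So $f$ exists.

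Since $\nabla f(x_t)\perp V_t$, the point $x_t$ is the unique maximizer of $f$ on $V_t$. Strict alignment then determines the next atom up to sign. ∎

## 3 A Slow Greedy Run

Fix powers of $16$, denoted $\nu$ and $H$, with $16\le\nu\le H$. Eventually $\nu$ will be of order $n$, and $H$ of order $\kappa n$. Put $K=\nu^2$ in the full case and $K=\nu$ in the diagonal case. The run has $K$ *rounds* of two iterations each, and $T=2K-1$. All implied constants are absolute. In particular, they do not depend on $H$.

Condition (2.2) asks the gradient to travel a distance proportional to the square root of the elapsed time. A slow run also needs its nuclear norm to stay $O(\nu)$. We reconcile these demands with a sum of tent functions at geometrically spaced scales, an idea borrowed from the Lévy–Ciesielski construction of Brownian motion. Three devices turn this path into an OMP run.

- Each tent multiplies a positive semidefinite matrix, so the oracle can answer with the identity there.
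- A separate block cancels the resulting correlation with earlier atoms.
- After a tent has ended, a telescoping sum of atoms approximates its direction. The iterates can then move in that direction, as (2.2) requires.

### 3.1 Building Blocks

For $N=2^p$, index coordinates by $\mathbb F_2^p$ and define signed permutation matrices by

$$
P_{(a,b)}e_x=(-1)^{a\cdot x}e_{x+b},\qquad a,b\in\mathbb F_2^p .
$$

We call these the *patterns* of order $N$. They are pairwise perpendicular and satisfy $P_uP_v^\top=\pm P_{u+v}$. In the diagonal case we use only the $N$ patterns with $b=0$, which are the Walsh functions.

List the patterns of order $\nu$ as $P_1,\dots,P_K$, grouped by $b$. Within each group of $\nu$ consecutive indices, the patterns have the same support.

The next two lemmas are proved in Appendix A.

**Lemma 3.1 (Banks).** Let $N\ge4$ be a power of two and let $R\ge1$. There are symmetric matrices $w_i,z_i$, for $0\le i\le R$, such that:

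- $w_i^2$ is a projection of rank $N$, and $z_i\pm w_i$ are orthogonal matrices;
- $\langle w_i,w_j\rangle=0$ for $i\ne j$;
- $\langle w_i^2,w_j\rangle=\langle w_i^2,z_j\rangle=\langle w_i,z_j\rangle=0$ for all $i,j$.

Their common order is $O(N+\sqrt R)$ in the full case and $O(N+R)$ in the diagonal case.

We call a block carrying such a family a *bank*. Note that $w_i^2+w_i$ is positive semidefinite, with trace $N$ and norm $\sqrt{2N}$.

**Lemma 3.2 (Cancelling Block).** Let $\ell$ range over $O(\log\nu)$ labels. For $1\le k\le K$, let $\chi_\ell(k)\in\{\pm1\}$ and $\rho_\ell(k)\in\mathbb R$, where

$$
\sum_\ell\Big(\max_k|\rho_\ell(k)|/\nu\Big)^{1/3}=O(1).
$$

Then there are orthogonal matrices $\sigma_k$ of a common order $O(\nu)$, and matrices $h_k$ of operator norm $O(1)$, such that $h_k$ is aligned with $\sigma_k$ and

$$
\langle h_k,\sigma_{k'}\rangle=\sum_\ell\rho_\ell(k)\chi_\ell(k')\qquad\text{for all }k'\ne k .
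$$

### 3.2 Atoms and Gradients

**Tents and chains.** A *scale* is either $H$ or a power of $16$ in $[16,\min(H,K)]$. There are $O(\log\nu)$ scales. For each scale $\tau$ and each $0\le i\le\lceil K/\tau\rceil$, define the tent

$$
\Lambda_{\tau,i}(k)=\max\{0,\ 1-|k/\tau-i|\}.
$$

Then $\sum_i\Lambda_{\tau,i}(k)=1$ for $1\le k\le K$.

If $(i+2)\tau\le K$, the *chain* $C_{\tau,i}$ is the set of odd multiples of $\tau^{1/4}/2$ in the interval $((i+1)\tau,(i+2)\tau]$. It contains $\tau^{3/4}$ rounds, all occurring after the tent $\Lambda_{\tau,i}$ has ended. Distinct chains are disjoint, because different scales use different $2$-adic valuations.

**Blocks.** The matrices in this subsection are block diagonal, with the following blocks:

- one block of order $1$, whose identity matrix we call $E$;
- two *relay blocks* $F_0,F_1$, each of order $\nu$;
- three banks for each scale $\tau$, with $N=N_\tau:=\max\{4,\nu\tau^{-3/2}\}$ and $R=\lceil K/\tau\rceil$;
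- one cancelling block, specified below.

By Lemmas 3.1 and 3.2, the total order is $n_1=O(\nu)$. A matrix defined on one block is extended by zero. Let $w_{\tau,i},z_{\tau,i}$ be the $i$-th pair in bank number $i\bmod3$ of scale $\tau$.

**Atoms.** Round $k$ has the atoms

$$
a_{2k-1}=m_k-d_k,\qquad a_{2k}=m_k+d_k,
$$

where $m_k$ and $d_k$ are defined as follows.

Consider a chain $C_{\tau,i}=\{k_1<k_2<\cdots\}$. Let $\omega_{k_l}$ be the pattern $P_{k_l}$ placed in $F_{l\bmod2}$. Put $\omega'_{k_l}=\omega_{k_{l-1}}$ for $l\ge2$, and let $\omega'_{k_1}$ be $P_{k_1}$ placed in $F_0$. For $k$ in this chain, set

$$
d_k=w_{\tau,i}+\omega_k-\omega'_k ,
$$

and call the bank containing $w_{\tau,i}$ *open* in round $k$.

If $k$ belongs to no chain, let $\omega_k$ and $\omega'_k$ be $P_k$ placed in $F_1$ and $F_0$ respectively. Set $d_k=\omega_k-\omega_k'$. No bank is open in such a round.

The matrix $m_k$ equals $1$ on the first block, $0$ on the relay blocks, and $\sigma_k$ on the cancelling block. It equals $z_{\tau,i}$ on the open bank and the identity on every other bank. Thus $m_k\pm d_k$ are orthogonal matrices.

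**Gradients.** Put $\alpha_\tau=\nu\sqrt{\tau/(HN_\tau)}$ and

$$
b_k=\nu E+\sum_{\tau,i}\alpha_\tau\Lambda_{\tau,i}(k)\,(w_{\tau,i}^2+w_{\tau,i})\ \succeq\ 0 .
$$

Since $H\ge\nu$, the trace contributed by scale $\tau$ is

$$
\alpha_\tau N_\tau\ \le\ \nu\max\{2\sqrt{\tau/H},\ \tau^{-1/4}\}. \tag{3.1}
$$

Summing over the scales gives $\operatorname{tr}b_k=O(\nu)$.

For a bank $B$, let $\chi_B(k)=-1$ if $B$ is open in round $k$, and $\chi_B(k)=1$ otherwise. Write $\operatorname{tr}_B$ for the trace on $B$. Lemma 3.1 gives

$$
\langle b_k,m_{k'}\rangle=\nu+\sum_B\frac{1+\chi_B(k')}2\,\operatorname{tr}_Bb_k .
$$

Apply Lemma 3.2 with one label for each bank and one further label $0$, taking

$$
\rho_B(k)=-\tfrac12\operatorname{tr}_Bb_k,\qquad \chi_0\equiv1,\qquad\rho_0(k)=-\nu-\tfrac12\sum_B\operatorname{tr}_Bb_k .
$$

Its hypothesis holds by (3.1), since $\sum_\tau\big((\tau/H)^{1/6}+\tau^{-1/12}\big)=O(1)$. This defines $\sigma_k$ and $h_k$, and it ensures

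$$
\langle b_k+h_k,\ m_{k'}\rangle=0\qquad\text{for }k'\ne k. \tag{3.2}
$$

Finally, put $\Phi_k=\|b_k+h_k\|_*$ and

$$
y_{2k-2}=b_k+h_k,\qquad y_{2k-1}=b_k+h_k+\frac{\Phi_k}{\nu}\,\omega_k .
$$

We have $\nu\le\Phi_k\le M\nu$ for an absolute constant $M\ge1$.

**Lemma 3.3.** Let $t\in\{2k-2,2k-1\}$. Then:

(a) $y_t$ is aligned with $a_{t+1}$ and perpendicular to $a_1,\dots,a_t$;

(b) $\langle y_t,m_k\rangle=\Phi_k$, and $\langle y_t,m_{k'}\rangle=0$ for $k'\ne k$;

(c) $\|y_t\|_*\le2\Phi_k$ and $\|y_t-b_k\|=O(\sqrt\nu)$.

*Proof:* If $k\in C_{\tau,i}$, the only tents of scale $\tau$ that can be nonzero at $k$ have indices $i+1$ and $i+2$. So $b_k$ vanishes on the open bank. Checking block by block, $b_k+h_k$ is aligned with both atoms of round $k$. Adding a positive multiple of $\omega_k$ preserves alignment with $a_{2k}$.

Let $k'\le k$. If $k'\in C_{\tau,i}$, then

$$
\langle b_k+h_k,d_{k'}\rangle=\alpha_\tau N_\tau\Lambda_{\tau,i}(k)=0,
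$$

because $k>(i+1)\tau$. The inner product also vanishes if $k'$ lies in no chain. Taking $k'=k$ and using alignment, we get $\langle b_k+h_k,m_k\rangle=\Phi_k$. Together with (3.2) and $\omega_k\perp m_{k'}$ for all $k'$, this proves (b).

The pattern $P_k$ does not occur in the relay blocks before round $k$. Hence both gradients of round $k$ are perpendicular to all atoms of earlier rounds. Also,

$$
\langle y_{2k-1},a_{2k-1}\rangle=\Phi_k-(\Phi_k/\nu)\|\omega_k\|^2=0 .
$$

This proves (a). The first bound in (c) follows from $\|\omega_k\|_*=\nu$. The second holds because $y_t-b_k$ has order $O(\nu)$ and operator norm $O(1)$. ∎

### 3.3 Removing Ties

The matrices $y_t$ are singular, so the oracle would face ties. One more block removes them. The proof is in Appendix B.

**Lemma 3.4.** Let $n'\ge4\nu$. There are orthogonal matrices $q_1,\dots,q_{T+1}$ of order $n'$, at pairwise distances at most $3$, with the following property. For each $t\le T$, there are matrices $\tilde y_t$ arbitrarily close to $y_t\oplus0$ that are strictly aligned with $a_{t+1}\oplus q_{t+1}$ and perpendicular to $a_s\oplus q_s$ for all $s\le t$.

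Fix an absolute constant $C_0$ such that $n_1+4\nu\le C_0\nu$ always holds. Given $n\ge n_0:=16C_0$, let $\nu$ be the largest power of $16$ with $C_0\nu\le n$. Apply the lemma with $n'=n-n_1$.

From now on, $a_t$ means $a_t\oplus q_t$ and $y_t$ means $y_t\oplus0$. The matrices $m_k$ and $d_k$ remain the half-sum and half-difference of $a_{2k}$ and $a_{2k-1}$. Lemma 3.3 still holds, and all matrices now have order $n=O(\nu)$.

### 3.4 The Iterates

If the chain $C_{\tau,i}$ exists, let $\bar d_{\tau,i}$ be the average of $d_k$ over it. The relay terms telescope, so

$$
\bar d_{\tau,i}=w_{\tau,i}+\tau^{-3/4}(\omega_{\rm last}-\omega'_{\rm first})+\bar q,
$$

where $\bar q$ lies in the new block and $\|\bar q\|\le3/2$. If the chain does not exist, put $\bar d_{\tau,i}=w_{\tau,i}$. In either case,

$$
\|\bar d_{\tau,i}\|^2\le N_\tau+2\nu\tau^{-3/2}+9/4\le4N_\tau .
$$

Every $\omega_k$ is perpendicular to $\omega'_{\rm first}$, because the two differ in pattern or in block. It also has nonnegative inner product with $\omega_{\rm last}$. Therefore $\xi_{\tau,i}:=(H/\nu)\,\alpha_\tau\bar d_{\tau,i}$ satisfies

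$$
\|\xi_{\tau,i}\|\le2\sqrt{\tau H},\qquad \langle y_s,\xi_{\tau,i}\rangle\ge\nu\tau\,\Lambda_{\tau,i}(k)\ge0\quad\text{for }s\in\{2k-2,2k-1\}. \tag{3.3}
$$

We use two continuous cutoff functions, each linear on the intervals not listed.

- $\psi$ equals $0$ outside $(2,66)$ and $1$ on $[3,65]$.
- $\bar\psi$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty]$.

Write $k(t)=\lfloor t/2\rfloor$ and $\lambda_t=\exp(-t/H)$, and put $m_k=0$ for $k\le0$. Define

$$
\begin{aligned}
u_t&=3\sum_{k(t)-64<k\le k(t)}m_k\ +\ \mathbf 1_{\{t\text{ odd}\}}\,a_t\ +\ M\sum_{\tau<H}\sum_i\psi\Big(\frac{k(t)}\tau-i\Big)\xi_{\tau,i},\\
v_t&=M\sum_i\exp\big(-2\max\{i-1,0\}\big)\,\bar\psi\Big(\frac{k(t)}H-i\Big)\xi_{H,i},\\
x_t&=\lambda_tu_t+v_t .
\end{aligned}
$$

For $t=\infty$, set $k(\infty)=\infty$, $\lambda_\infty=0$, $y_\infty=0$ and $x_\infty=v_\infty$.

For finite $t$, the coefficient of $\xi_{\tau,i}$ is nonzero only if $k(t)>(i+2)\tau$. In that case its chain exists and is complete by time $t$. Hence $x_t\in V_t$, and $u_0=x_0=0$.

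**Lemma 3.5.** Let $s<t$ be in $\mathcal I$, and put $\Delta=\min\{t-s,H\}$. Then

$$
\langle\lambda_sy_s,x_t\rangle=\Omega(\lambda_s^2\nu\Delta),\qquad
\|\lambda_ty_t-\lambda_sy_s\|^2=O(\lambda_s^2\nu\Delta),\qquad
\|x_t-x_s\|^2=O(\lambda_s^2H\Delta).
$$

*Proof:* We begin with the inner product. Let $k=k(s)+1$ be the round of $y_s$, and let $j=k(t)-k\ge-1$. Then $t-s\le2j+3$.

By (3.3), every $\xi$-term in $x_t$ has nonnegative inner product with $y_s$. By Lemma 3.3, the first sum in $u_t$ contributes $3\Phi_k$ if $0\le j<64$, and $0$ otherwise. The term $a_t$ contributes at least $-2\Phi_k\ge-2M\nu$. There are three cases.

- *Case 1: $j<64$.* If $j=-1$, then $t=s+1=2k-1$, and $a_t$ contributes $\Phi_k$. So throughout this case $\langle y_s,x_t\rangle\ge\lambda_t\Phi_k\ge\lambda_t\nu$. Here $t-s\le129$, and thus $\lambda_t=\Omega(\lambda_s)$.

- *Case 2: $64\le j<4H$.* Let $\tau$ be the power of $16$ with $4\tau\le j<64\tau$. It is a scale, and $\tau<H$. If $\Lambda_{\tau,i}(k)>0$, then $k(t)/\tau-i\in(3,65)$, where $\psi=1$. Since the tents sum to one, (3.3) gives
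$$
\langle y_s,x_t\rangle\ge\lambda_tM\nu(\tau-2).
$$
Here $t-s\le129\tau$ and $t-s\le9H$, so again $\lambda_t=\Omega(\lambda_s)$.

- *Case 3: $j\ge4H$, including $t=\infty$.* If $\Lambda_{H,i}(k)>0$, then $\bar\psi(k(t)/H-i)=1$. Moreover $(i-1)H\le k-1\le s/2$, so the exponential weight of $\xi_{H,i}$ is at least $\lambda_s$. Hence
$$
\langle y_s,x_t\rangle\ge\lambda_sM\nu(H-2).
$$

This proves the first estimate. For the other two we use the geometric sum

$$
\sum_\tau\sqrt\tau\,\min\{1,(t-s)/\tau\}\le3\sqrt\Delta. \tag{3.4}
$$

Suppose first that $t$ is finite. At scale $\tau$, only $O(1)$ tents and $O(1)$ values of $\psi$ are nonzero at either of the two times. Each changes by at most $\min\{1,(t-s)/\tau\}$. We also have $\alpha_\tau\sqrt{2N_\tau}=\nu\sqrt{2\tau/H}\le\sqrt{2\nu\tau}$, and the first two terms of $u_t$ have norm $O(\sqrt\nu)$. So Lemma 3.3(c), (3.3) and (3.4) give

$$
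\|y_t-y_s\|=O(\sqrt{\nu\Delta}),\qquad\|u_t-u_s\|=O(\sqrt{H\Delta}).
$$

Since $u_0=0$, this also shows that $\|u_s\|=O(H)$ for every finite $s$. In addition, $\|y_s\|\le\|y_s\|_*=O(\nu)$.

For finite or infinite $t$, we have $\lambda_s-\lambda_t\le\lambda_s\Delta/H$. Write

$$
\lambda_ty_t-\lambda_sy_s=\lambda_t(y_t-y_s)-(\lambda_s-\lambda_t)y_s,
$$

and likewise for $u$, omitting the terms with the factor $\lambda_t$ when $t=\infty$. Since $\nu,\Delta\le H$, we obtain

$$
\|\lambda_ty_t-\lambda_sy_s\|=O(\lambda_s\sqrt{\nu\Delta}),\qquad\|\lambda_tu_t-\lambda_su_s\|=O(\lambda_s\sqrt{H\Delta}).
$$

Finally, only indices $i>k(s)/H-3$ contribute to $v_t-v_s$. Their exponential weights sum to $O(\lambda_s)$. Each value of $\bar\psi$ changes by at most $\Delta/H$, and $\|\xi_{H,i}\|\le2H$. Thus $\|v_t-v_s\|=O(\lambda_s\Delta)=O(\lambda_s\sqrt{H\Delta})$. ∎

*Proof of Theorem 2.2:* Put $f_t=c_1\nu H(1-\lambda_t^2)$. For $s<t$,

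$$
\tfrac12c_1\lambda_s^2\nu\Delta\ \le\ f_t-f_s\ \le\ 2c_1\lambda_s^2\nu\Delta .
$$

Choose the absolute constant $c_1$ small, and then an absolute constant $C_1\ge2$ large. By Lemma 3.5, both inequalities in (2.2) hold strictly for the gradients $\lambda_ty_t$, with

$$
L=C_1,\qquad\mu=\frac{\nu}{C_1H}.
$$

There are finitely many inequalities, so they still hold for $\lambda_t\tilde y_t$ when the perturbation in Lemma 3.4 is small enough. Lemma 2.4 now gives an objective with unique selections and

$$
g(U_t)=\big(1-\exp(-2t/H)\big)\big(\max f-f(0)\big)\qquad\text{for }t\le T .
$$

Here $T\ge K=\Omega(\dim\mathcal H)$.

Set $\kappa_0=C_1^2$. Given $\kappa\ge\kappa_0$, let $H$ be the largest power of $16$ with $C_1^2H/\nu\le\kappa$. Then $H\ge\nu$, $H=\Omega(\kappa n)$ and $L/\mu\le\kappa$. Decreasing $\mu$ makes the ratio exactly $\kappa$.

It remains to check that $x_\infty$ is feasible for $(P)$, which gives $g(U^*)=\max f-f(0)$. In the full case, every real square matrix is a linear combination of four orthogonal matrices ([13]; see Appendix C). In the diagonal case $H\ge K$, so scale $H$ has two tents and no chains. Then $x_\infty$ is a multiple of $w_{H,0}+w_{H,1}$. This vector has entries in $\{0,\pm1\}$, so it is the average of two sign vectors. ∎

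## 4 Discussion and Remarks

The atomic condition number describes the least favorable direction that one gradient can take. For orthogonal matrices and sign vectors, with $n$ and $\kappa$ above absolute constants, we have shown that a single objective can keep OMP within a constant factor of this one-step worst case for a constant fraction of the longest possible run. Neither full re-optimization nor a very sparse optimum improves the order of the rate.

We have not optimized the constants, and $\kappa_0$ is large. Some restriction on $\kappa$ is necessary in the matrix case. When $\kappa=1$, the problem is least squares with a target $U\Sigma V^\top$. The oracle can then always answer with a matrix $U\operatorname{diag}(\pm1)V^\top$, and that run ends within $n$ iterations.

Our objectives come from interpolation, and the theorem makes no claim about quadratics. It is therefore consistent with the fast least-squares experiments of [1]. It shows that an explanation of those experiments must use more than a bounded condition number and a sparse optimum. The theorem also concerns only forward selection with the linear oracle, and does not cover the `PureGreedy` oracle or the backward steps of [1].

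## A Constructing the Blocks

*Proof of Lemma 3.1:* In the diagonal case, take $\lceil(R+1)/(N-2)\rceil$ cells of $N$ coordinates each, and reserve one nonconstant Walsh function. Let each $w_i$ be one of the other $N-2$ nonconstant Walsh functions on one cell, with distinct choices for distinct $i$. Let $z_i$ vanish on that cell and equal the reserved function on every other cell.

In the full case, take $p=2+\lceil4\sqrt R/N\rceil$ cells of $N/2$ coordinates each. For each $i$, choose a pair of cells $a<b$ and a pattern $P$ of order $N/2$, again with distinct choices for distinct $i$. This is possible because $\binom p2N^2/4\ge2R\ge R+1$. Let $w_i$ have $P$ in block position $(a,b)$, $P^\top$ in position $(b,a)$, and zeros elsewhere. Let $z_i$ be diagonal, zero on cells $a$ and $b$, and a traceless sign matrix on every other cell.

In both cases $w_i^2$ is the identity on the cells used by $w_i$, and $z_i$ is a sign matrix on the remaining cells. Every $w_j$ and $z_j$ has zero trace on every cell, so it is perpendicular to $w_i^2$. The other inner products vanish because of disjoint supports or perpendicular patterns. ∎

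*Proof of Lemma 3.2:* Clip $(\max_k|\rho_\ell(k)|/\nu)^{1/3}$ to the interval $[\nu^{-1/2},1]$, and round it up to a power of two, $\delta_\ell$. Then

$$
|\rho_\ell(k)|=O(\delta_\ell^3\nu),\qquad\sum_\ell\delta_\ell=O(1).
$$

We use one block for each label, and one final block.

Fix a label and drop its subscript. We first find $\delta^2K$ projections $\Pi$, of a common order $N\in[3\delta\nu,9\delta\nu]$ and of rank $N/3$, such that the traceless matrices $I-3\Pi$ are pairwise perpendicular.

- In the diagonal case, take $N=3^p$ in this range and use the indicators of the linear hyperplanes of $\mathbb F_3^p$. There are $(N-1)/2\ge\delta\nu\ge\delta^2K$ of them, and any two meet in $N/9$ points.

- In the full case, identify the index group of the patterns of order $\delta\nu$ with a finite field, and fix an element $\zeta\ne0,1$. Stack $I,P_v,P_{\zeta v}$ into a matrix $W_v$ with $N=3\delta\nu$ rows, and set $\Pi_v=\frac13W_vW_v^\top$. The diagonal blocks of $I-3\Pi_v$ vanish. Up to signs and transposes, its other blocks are $P_v$, $P_{\zeta v}$ and $P_{(1+\zeta)v}$. So distinct values of $v$ give perpendicular matrices, and there are $\delta^2\nu^2=\delta^2K$ values.

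Split the rounds into consecutive batches of length $\delta^{-2}$, and give each batch its own projection. In a round $k$ whose batch has projection $\Pi$, let the blocks of $\sigma_k$ and $h_k$ for this label be, respectively,

$$
\chi(k)(I-2\Pi)\qquad\text{and}\qquad\frac3N\Big(\rho(k)I+|\rho(k)|\,\chi(k)(I-3\Pi)\Big).
$$

The first is a symmetric orthogonal matrix, and the second has operator norm $O(1)$. They are aligned, because their product is

$$
\frac3N\Big(\chi(k)\rho(k)(I-2\Pi)+|\rho(k)|(I+\Pi)\Big)\succeq0 .
$$

Now $I-2\Pi=\frac13I+\frac23(I-3\Pi)$ and $\|I-3\Pi\|^2=2N$. So this block contributes $\rho(k)\chi(k')$ to $\langle h_k,\sigma_{k'}\rangle$, plus an error of $\pm4|\rho(k)|$ when $k'$ is in the same batch as $k$.

Let $\mathcal E_{k,k'}$ be the total error over all labels. Then

$$
S_k:=\sum_{k'\ne k}|\mathcal E_{k,k'}|\ \le\ 4\sum_\ell\delta_\ell^{-2}|\rho_\ell(k)|=O(\nu).
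$$

On the final block, which has order $\nu$, let $\sigma_k$ equal $P_k$ and let $h_k$ equal

$$
\frac1\nu\Big(S_kP_k-\sum_{k'\ne k}\mathcal E_{k,k'}P_{k'}\Big).
$$

This cancels the errors and has operator norm $O(1)$. Every batch length divides $\nu$, so each $P_{k'}$ with a nonzero coefficient has the same support as $P_k$. Multiplying by $P_k^\top$ therefore gives a diagonal matrix with nonnegative entries, which proves alignment. The total order is at most $\nu+9\nu\sum_\ell\delta_\ell=O(\nu)$. ∎

## B Making the Selections Unique

*Proof of Lemma 3.4:* We first find $\eta>0$, numbers $\gamma_t$, orthogonal matrices $q_t$ at pairwise distances at most $3$, and matrices $p_t$ strictly aligned with $q_{t+1}$, such that

$$
\langle p_t,q_s\rangle=\gamma_t-\eta\langle a_{t+1},a_s\rangle\qquad\text{for }1\le s\le t. \tag{B.1}
$$

In the diagonal case $n'\ge T+1$. Take $\eta$ small and set

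$$
q_t=I-2e_te_t^\top,\qquad p_t=q_{t+1}+\frac\eta2\sum_{s\le t}\langle a_{t+1},a_s\rangle e_se_s^\top,\qquad\gamma_t=\operatorname{tr}p_t-2 .
$$

In the full case, take distinct patterns $Q_1,\dots,Q_{T+1}$ of order $2\nu$, and set

$$
q_t^0=\begin{pmatrix}\cos\varphi\,I&\sin\varphi\,Q_t\\-\sin\varphi\,Q_t^\top&\cos\varphi\,I\end{pmatrix}\oplus I_{n'-4\nu}.
$$

For small $\varphi>0$, these are linearly independent orthogonal matrices at pairwise distances below $1$. Any two distinct ones have the same inner product, which we take as $\gamma_t$ for every $t$.

Recursively, let $p_t$ be the solution of (B.1) nearest to $q_{t+1}^0$, and let $q_{t+1}$ be its polar factor. We claim that these are well defined for small $\eta$ and that both tend to $q^0_{t+1}$ as $\eta\to0$. By induction, the system (B.1) tends to a system of full row rank that $q_{t+1}^0$ satisfies. Hence $p_t\to q_{t+1}^0$, and the polar factor is continuous at invertible matrices. This proves the claim, so a small $\eta$ meets all the requirements.

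In both cases, fix these choices and put

$$
\tilde y_t=\big(y_t+\epsilon\eta\,a_{t+1}-\epsilon\gamma_tE\big)\oplus\epsilon p_t .
$$

Since $\langle E,a_s\rangle=1$, Lemma 3.3(a) and (B.1) give $\tilde y_t\perp a_s\oplus q_s$ for $s\le t$. The first block of $y_t$ equals $\nu$, so $y_t-\epsilon\gamma_tE$ is still aligned with $a_{t+1}$ for small $\epsilon>0$. Adding $\epsilon\eta a_{t+1}$ makes the alignment strict. Letting $\epsilon\to0$ completes the proof. ∎

## C Four Orthogonal Matrices Suffice

We include a proof of the fact quoted from [13]. By the singular value decomposition, it suffices to treat a diagonal matrix $X$. Pair its entries, and write each pair as

$$
\operatorname{diag}(p,q)=\frac{p+q}2I+\frac{p-q}2Z,\qquad Z=\operatorname{diag}(1,-1).
$$

For $|c|\le1$, the matrix $cI$ is an average of two plane rotations, and $cZ$ is an average of two plane reflections. So, if $n$ is even, then for all sufficiently large $\alpha,\beta$ there are orthogonal matrices $Q_1,\dots,Q_4$ with

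$$
X=\alpha(Q_1+Q_2)+\beta(Q_3+Q_4).
$$

If $n$ is odd, give the unpaired entry the signs $+,+,-,-$ in the four matrices, and choose $\alpha,\beta$ so that $2(\alpha-\beta)$ equals that entry. ∎
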